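# Optimum Error Rate and the Exact Cost of Removing δ for Differentially Private Queries in Discrete Finite Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly how much the parameter $\delta$ of Differential Privacy (DP) can improve a mechanism, for every finite set of query answers and every neighborhood relation. Let $p_0$ be the best worst-case probability of reporting the true answer under pure $\epsilon$-DP, and let $K=1-\delta+\delta/p_0$. We prove that every $(\epsilon,\delta)$-DP mechanism becomes $\epsilon$-DP, with the same $\epsilon$, if it is run with probability $1/K$ and a suitable fallback is run otherwise. The constant $K$ does not depend on the output space, and it is optimal for each neighborhood relation and each $(\epsilon,\delta)$. Consequently, the optimum error rate always satisfies $\rho^\star(\epsilon,\delta)=(1-\delta)\rho^\star(\epsilon,0)$, and no task gains a larger factor in utility from $\delta$ than reporting the exact answer does. For modulo addition we obtain the optimum noise in closed form, for arbitrary neighborhoods and for vector queries. Under Probabilistic DP (PDP), the same error rate is attained by publishing one extra bit. Without that bit, finding the optimum noise is NP-hard.

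**Keywords:** Differential Privacy; Purification; Optimum Noise Mechanism; Discrete Queries; Error Rate

## Nomenclature

| Symbol | Meaning |
|---|---|
| $V$, $E$ | Set of query answers; set of neighboring pairs |
| $M$, $P$ | Mechanisms |
| $\rho^\star(\epsilon,\delta)$ | Optimum worst-case error rate |
| $p_\delta$ | Optimum accuracy $1-\rho^\star(\epsilon,\delta)$ |
| $\mathcal M$ | Set of differences between neighboring answers |
| $f$ | Probability Mass Function (PMF) of the noise |
| LP, MILP | Linear Program; Mixed Integer Linear Program |

## 1 Introduction

Differential Privacy [1] limits how much a published answer may depend on a single record. Many published answers come from a finite set, such as a count, an hour of the day, a class label or a small table. A natural measure of distortion for such queries is the error rate, the probability that the published answer is wrong.

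Kadam, Scaglione, Ravi, Peisert, Lunghino and Shumavon [2] asked which noise, added modulo the number of answers, minimizes the error rate for a given $(\epsilon,\delta)$. Working with PDP, they wrote the problem as a MILP and studied it analytically for two families of neighborhoods. Arbitrary neighborhoods and vector queries were left to a numerical solver.

Behind this problem lies a basic question: how much can a publisher gain by allowing $\delta>0$? We answer it for every neighborhood relation. The largest factor by which $\delta$ improves the utility of any task equals the factor by which it improves the probability of an exact answer, and this factor is $1-\delta+\delta/p_0$.

### 1.1 Literature review

For $\delta=0$, the geometric mechanism is optimal for count queries [3]. Mechanisms that decay exponentially with graph distance maximize the probability of a correct answer on distance-regular and vertex-transitive graphs [4], and under related regularity conditions [5, 6].

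For $\delta>0$, the optimum error rate is known for particular graphs. Holohan, Leith and Mason [7] treat the complete graph. The closest result to our error rate formula is that of Rassouli and Varasteh [8]. They solve the path, that is, a count query, and show that an optimal mechanism mixes the identity with a cyclic exponential kernel. For two inputs, every $(\epsilon,\delta)$-DP mechanism is a post-processing of a randomized response that openly reveals its input with probability $\delta$ [9]. The mixture that attains our bounds comes from these works. What is new is the converse for arbitrary graphs, which need have no symmetry and no explicit pure optimum.

Turning an $(\epsilon,\delta)$-DP mechanism into a pure one is called purification. A folklore method mixes the output with the uniform distribution on the output space $Y$; see [10, Theorem 2.2] and [11]. In our terms it gives the constant $1+\delta|Y|/(e^\epsilon-1)$. Lin, Wang, Ma and Wang [12] purify mechanisms with bounded Euclidean outputs, at the price of a larger $\epsilon$ and an error that depends on the output dimension. These methods need only the output of the mechanism. Our fallback depends on the mechanism and on its input, and in return the constant is exact and uniform over all output spaces. Some dependence on the input space is unavoidable, since pure and approximate DP are separated in high dimension [13].

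Hardness results are known for verifying the privacy of programs [14]. We are not aware of one for the design problem of [2].

### 1.2 Paper contributions

- **Exact purification.** Theorem 1 gives, for every neighborhood relation, the smallest $K$ such that every $(\epsilon,\delta)$-DP mechanism is at most $K$ times an $\epsilon$-DP mechanism.
- **Error rate and general utilities.** Theorem 2 shows that $\rho^\star(\epsilon,\delta)=(1-\delta)\rho^\star(\epsilon,0)$. Corollary 1 shows that the exact answer is the extremal task. It also shows that $\delta$ adds at most $k\delta$ to the worst-case success probability of any task in which an output is correct for at most $k$ inputs.
- **Closed forms.** Section 3.2 gives the optimum modulo noise for arbitrary neighborhoods in any dimension. It also gives the exact purification constant for datasets of unbounded size over a finite universe.
- **Hardness of the MILP.** Theorem 4 shows that the problem of [2] is NP-hard for every fixed rational $e^\epsilon>1$.

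### 1.3 Notation

We write $[n]=\{0,\dots,n\}$ and $t_+=\max(t,0)$. In $\mathbb R^V$, the all-ones vector is $\mathbf 1$, the unit vector at $x$ is $\mathbf 1_x$, and inequalities hold coordinatewise. Throughout, $\epsilon\ge0$ and $0\le\delta\le1$.

## 2 Preliminaries

Let $V$ be a finite set with $|V|\ge2$, and let $E$ be any set of ordered pairs of distinct elements of $V$. For a query $\mathbb Q$, the set $V$ consists of its answers, and $E$ consists of the pairs $(\mathbb Q(X),\mathbb Q(X'))$ of distinct answers on neighboring datasets. One may also take $V$ to be the set of datasets itself. We do not require $E$ to be symmetric, so the one-sided neighborhoods of [2] are included.

A mechanism $M$ assigns to each $u\in V$ a distribution $M(\cdot|u)$ on an output set $Y$. The set $Y$ is finite except in Section 3.2.3. The *column* of an output $y$ is the vector $M_y=(M(y|u))_{u\in V}$. The identity mechanism is denoted by $I$.

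**Definition 1 (DP and PDP [1, 15]).** A mechanism $M$ is $(\epsilon,\delta)$-DP if
$$M(S|u)\le e^\epsilon M(S|v)+\delta\qquad\text{for all }(u,v)\in E,\ S\subseteq Y.$$
It is $\epsilon$-DP, or pure, if this holds with $\delta=0$. It is $(\epsilon,\delta)$-PDP if
$$M\big(\{y:M(y|u)>e^\epsilon M(y|v)\}\,\big|\,u\big)\le\delta\qquad\text{for all }(u,v)\in E.$$

**Definition 2 (Optimum error rate).** For fixed $\epsilon$, let
$$p_\delta=\max_M\min_{x\in V}M(x|x),\qquad \rho^\star(\epsilon,\delta)=1-p_\delta,$$
where $M$ ranges over the $(\epsilon,\delta)$-DP mechanisms with $Y=V$.

The number $p_0$ is the value of an LP with $|V|^2+1$ variables, and $p_0\ge1/|V|$. We fix a pure mechanism $P^\star$ that attains it.

**Definition 3 (Domination).** We write $M\le KP$ if $M(S|u)\le KP(S|u)$ for all $S$ and $u$.

Equivalently, $P=\frac1KM+(1-\frac1K)R$ for some fallback mechanism $R$. In particular, $M$ and $P$ are within total variation distance $1-1/K$ on every input.

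### 2.1 Post-processing

DP is preserved by post-processing, and $(\epsilon,\delta)$-PDP implies $(\epsilon,\delta)$-DP. PDP itself is not preserved by post-processing [16], so its optimum may depend on the output alphabet. Besides $Y=V$, we therefore consider *flagged* mechanisms, which have $Y=V\times\{0,1\}$. Their error rate is that of the first coordinate.

## 3 Optimal Mechanisms

### 3.1 The exact cost of removing δ

The main theorem rests on a comparison principle for the dual variables of the pure privacy constraints. Suppose that a number $a_{uv}>1$ is given for *every* ordered pair $u\ne v$. Define
$$b_{uv}=a_{uv}\mathbf 1_v-\mathbf 1_u,\qquad C=\{c\in\mathbb R^V:\langle b_{uv},c\rangle\ge0\text{ for all }u\neq v\}.$$
The cone $C$ consists of the possible columns of pure mechanisms, up to scaling. Since $c_u\le a_{uv}c_v\le a_{uv}a_{vu}c_u$, every nonzero $c\in C$ is strictly positive.

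Let $C^*=\{w:\langle w,c\rangle\ge0\text{ for all }c\in C\}$. By Farkas' lemma, each $w\in C^*$ can be written as $\sum_{u\ne v}\phi_{uv}b_{uv}$ with $\phi\ge0$. Let $\phi(w)$ be the unique such $\phi$ of least Euclidean norm. Call $w\in C^*$ *tight* if $\langle w,c\rangle=0$ for some nonzero $c\in C$.

**Lemma 1.** *Let $w,w'$ be tight and let $x\in V$. Suppose that $w_u\ge w'_u$ for all $u\ne x$. Then, for all $v\ne x$,*
$$\phi_{xv}(w)\ge\phi_{xv}(w')\qquad\text{and}\qquad\phi_{vx}(w)\le\phi_{vx}(w').$$

*Proof.* See Appendix A. ∎

One may read $\phi$ as a flow that is multiplied by $a_{uv}$ when it passes from $u$ to $v$. The lemma resembles the fact that the current through a wire is largest when the source sits at its tail. Comparisons of this kind for ordinary network flows go back at least to [17]. Here, tightness rules out cycles that create or absorb flow.

**Theorem 1 (Exact purification).** *Let*
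$$K=1-\delta+\frac{\delta}{p_0}.$$
*For every $(\epsilon,\delta)$-DP mechanism $M$ there is an $\epsilon$-DP mechanism $P$, with the same output set, such that $M\le KP$. For every $V$, $E$, $\epsilon$ and $\delta$, no smaller constant has this property.*

*Proof.* Existence is proved in Appendix B, where $P$ is obtained from an LP of size polynomial in $|V|$ and $|Y|$.

For optimality, consider $M^\star=\delta I+(1-\delta)P^\star$. It is $(\epsilon,\delta)$-DP, and
$$M^\star(x|x)\ge\delta+(1-\delta)p_0=Kp_0\qquad\text{for all }x.$$
Every $\epsilon$-DP mechanism $P$ with outputs in $V$ has $P(x|x)\le p_0$ for some $x$. Hence $M^\star\le K'P$ forces $K'\ge K$. ∎

**Theorem 2 (Error rate).** *For every $V$, $E$, $\epsilon$ and $\delta$,*
$$\rho^\star(\epsilon,\delta)=(1-\delta)\,\rho^\star(\epsilon,0),$$
*and $M^\star=\delta I+(1-\delta)P^\star$ is optimal. The optimum worst-case error rate of flagged $(\epsilon,\delta)$-PDP mechanisms has the same value.*

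*Proof.* Theorem 1 gives $p_\delta\le Kp_0=\delta+(1-\delta)p_0$, and $M^\star$ attains this bound. The bound also applies to a flagged PDP mechanism, because deleting its flag leaves an $(\epsilon,\delta)$-DP mechanism.

To attain it under PDP, on input $u$ publish $(u,1)$ with probability $\delta$. Otherwise publish $(y,0)$ with $y\sim P^\star(\cdot|u)$. The likelihood ratio can exceed $e^\epsilon$ only when the flag is $1$. ∎

The optimal mechanism simply discloses the answer with probability $\delta$. Theorem 2 is thus an argument for choosing $\delta=0$ when the worst-case error rate is the objective, since no subtler use of $\delta$ does better.

Next consider an arbitrary task, described by a gain function $g:V\times Y\to[0,\infty)$. The expected gain on input $x$ is $\sum_yg(x,y)M(y|x)$. The utility of $M$ is either the minimum of this quantity over $x$ or its average under a fixed prior. Let $U_\delta$ be the largest utility of an $(\epsilon,\delta)$-DP mechanism.

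**Corollary 1.**

**(a)** *Let $0\le\delta'<\delta$. Every $(\epsilon,\delta)$-DP mechanism $M$ satisfies $M\le(p_\delta/p_{\delta'})M'$ for some $(\epsilon,\delta')$-DP mechanism $M'$. Hence every task satisfies*
$$U_\delta\le\frac{p_\delta}{p_{\delta'}}\,U_{\delta'},$$
*with equality for the worst-case probability of an exact answer.*

**(b)** *Let $k>0$, and suppose that $\sum_xg(x,y)\le k$ for every $y$. Then the worst-case utility satisfies*
$$U_\delta\le(1-\delta)U_0+k\delta.$$

*Proof.* (a) Take $P$ from Theorem 1, and put $t=\delta'/\delta$ and $M'=tM+(1-t)P$. This mechanism is $(\epsilon,\delta')$-DP, and
$$M'\ge\frac{1+t(K-1)}{K}\,M=\frac{p_{\delta'}}{p_\delta}\,M.$$

(b) Run a pure mechanism of utility $U_0$. On output $y$, report each $x$ with probability at least $g(x,y)/k$. This is a post-processing, so $p_0\ge U_0/k$. Therefore
$$U_\delta\le KU_0=(1-\delta)U_0+\delta U_0/p_0\le(1-\delta)U_0+k\delta.\qquad∎$$

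Part (b) does not involve $\epsilon$, $E$, $|V|$ or $|Y|$. For example, $\delta$ adds at most $(2r+1)\delta$ to the optimal worst-case probability of answering an integer query to within $r$, whatever its neighborhoods.

The coefficient $k$ cannot be lowered in general. Take $\epsilon=0$ on a cycle of length $N$, and accept $y$ when $y-x\in[k-1]$. Then $U_0=k/N$. For $\delta\le1/k$, use noise that is uniform on $[k-1]$ with probability $k\delta$ and uniform on the cycle otherwise. This gives $U_\delta\ge k\delta$, and we let $N\to\infty$.

**Remark 1.** When $V$ is a set of answers, mechanisms see the data only through the answer, as in [2]. This loses nothing when the answer is the full histogram of the data, since one can first permute the records at random.

For other queries it can matter. Let the datasets be $0,\dots,5$ along a path, with $\mathbb Q(X)=\lfloor X/2\rfloor$, $\epsilon=0$ and $\delta=1/2$. Then $p_\delta=2/3$. Yet it is $(0,1/2)$-DP to publish $\mathbb Q(X)$ with probability $3/4$ and $\mathbb Q(X)-(-1)^X\bmod 3$ otherwise. Theorem 1 and Corollary 1 cover such mechanisms when $V$ is taken to be the set of datasets.

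### 3.2 Analytical Solutions

#### 3.2.1 PMF for arbitrary neighborhoods

Let $V$ be a finite abelian group. This covers scalar queries in $\mathbb Z_{n+1}$ and vector queries in products of cyclic groups. Let $\mathcal M\subseteq V\setminus\{0\}$ be arbitrary, and let $E=\{(u,u-\mu):u\in V,\ \mu\in\mathcal M\}$. A noise PMF $f$ defines the mechanism $M(y|u)=f(y-u)$.

Let $\ell(\eta)$ be the least number of elements of $\mathcal M$, with repetition, whose sum is $\eta$. If there is no such sum, read $e^{-\epsilon\ell(\eta)}$ as $0$. Put
$$Z=\sum_{\eta\in V}e^{-\epsilon\ell(\eta)}.$$

**Theorem 3.** *In this setting $p_0=1/Z$. The noise PMF*
$$f^\star(\eta)=\delta\,\mathbf 1_0(\eta)+(1-\delta)\frac{e^{-\epsilon\ell(\eta)}}{Z}$$
*has error rate $(1-\delta)(1-1/Z)$, which is optimal among all $(\epsilon,\delta)$-DP mechanisms, additive or not. Moreover, for every $(\epsilon,\delta)$-DP noise PMF $f$ there is an $\epsilon$-DP noise PMF $f'$ with*
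$$f(\eta)\le\delta+(1-\delta)f'(\eta)\qquad\text{for all }\eta.$$

*Proof.* The case $\delta=0$ is the standard argument (compare [4]). The PMF $e^{-\epsilon\ell}/Z$ is $\epsilon$-DP because $\ell(\eta+\mu)\le\ell(\eta)+1$. Conversely, a pure mechanism has $P(x|0)\ge e^{-\epsilon\ell(x)}P(x|x)$. Summing over $x$ gives $1\ge Z\min_xP(x|x)$. So $p_0=1/Z$, and Theorem 2 shows that $f^\star$ is optimal.

For the last claim, take $P$ from Theorem 1 and set $f'(\eta)=|V|^{-1}\sum_uP(u+\eta|u)$. Then $f'$ is $\epsilon$-DP and $f\le(1-\delta+\delta Z)f'$. Finally, $1=\sum_xf'(\eta+x)\ge Zf'(\eta)$. ∎

For the Single Distance neighborhood $\mathcal M=\{\hat\mu\}$ of [2], we get $Z=\sum_{j=0}^{N'-1}e^{-j\epsilon}$ with $N'=(n+1)/\gcd(n+1,\hat\mu)$. For the Bounded Difference neighborhood $\mathcal M=\{1,\dots,\bar\mu\}$, we get $Z=\sum_{\eta=0}^ne^{-\epsilon\lceil\eta/\bar\mu\rceil}$.

#### 3.2.2 Vector queries that do not wrap around

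Modulo addition protects pairs such as $(0,n)$ even when they are not neighbors. For the usual sensitivity bounds, this extra protection costs nothing.

Call $\mathcal M\subseteq\mathbb Z^d\setminus\{0\}$ *solid* if it contains every nonzero $\nu\in\mathbb Z^d$ that satisfies $|\nu_i|\le|\mu_i|$ for all $i$, for some $\mu\in\mathcal M$. Every $\ell_p$ sensitivity bound defines a solid set.

**Corollary 2.** *Let $V=[n_1]\times\dots\times[n_d]$, let $\mathcal M$ be solid, and let $(u,v)\in E$ exactly when $u-v\in\mathcal M$ in $\mathbb Z^d$. Form $f^\star$ on $\prod_i\mathbb Z_{n_i+1}$ from the nonzero residues of $\mathcal M$. Then modulo addition of $f^\star$ minimizes the worst-case error rate among all $(\epsilon,\delta)$-DP mechanisms on $(V,E)$.*

*Proof.* See Appendix C. ∎

The case $d=1$, $\mathcal M=\{\pm1\}$ recovers the optimum of [8].

#### 3.2.3 Unbounded domains

**Proposition 1.** *Let $V$ be countable and $Y$ an arbitrary measurable space. Define $p_0$ with a supremum and an infimum. If $p_0>0$, Theorem 1 remains true.*

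*Proof.* See Appendix D. ∎

**Corollary 3.** *Let datasets be finite multisets over a universe of $d$ record types, with neighbors obtained by adding or removing a record, and let $\epsilon>0$. Every $(\epsilon,\delta)$-DP algorithm $M$ satisfies $M\le KP$ for an $\epsilon$-DP algorithm $P$, where*
$$K=1-\delta+\delta\coth^d(\epsilon/2).$$
*No smaller constant has this property.*

*Proof.* Here $V=\mathbb N^d$, and $\sum_{z\in\mathbb Z^d}e^{-\epsilon\|z\|_1}=\coth^d(\epsilon/2)$. Two-sided geometric noise on each count, clamped at zero, gives $p_0\ge\tanh^d(\epsilon/2)$. Conversely, a pure mechanism satisfies
$$1\ge\inf_xP(x|x)\sum_{x\in\mathbb N^d}e^{-\epsilon\|x-u\|_1}$$
for every $u$. Letting all coordinates of $u$ grow gives $p_0=\tanh^d(\epsilon/2)$. Now apply Proposition 1. ∎

Thus approximate DP matches pure DP on all tasks, up to a factor $1+o(1)$ in utility, if and only if $\delta(\coth^d(\epsilon/2)-1)\to0$.

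### 3.3 Numerical Optimization

The design problem of [2] asks for PDP without a flag. For $N=n+1$, it maximizes $f(0)$ over PMFs on $\mathbb Z_N$ subject to
$$\sum_{\eta:\ f(\eta)>e^\epsilon f(\eta+\mu)}f(\eta)\le\delta\qquad\text{for each }\mu\in\mathcal M.\tag{1}$$
A second version minimizes $\delta$ for a given error rate.

The PMF $f^\star$ generally violates (1). Still, Theorem 3 places the optimum error rate under (1) between $(1-\delta)(1-1/Z)$ and $1-1/Z$. Finding it within this interval is hard.

**Theorem 4.** *Fix $\epsilon>0$ with $e^\epsilon$ rational. Given $N$ in unary, a set $\mathcal M=-\mathcal M\subseteq\mathbb Z_N\setminus\{0\}$ and a rational $\theta\in(0,1)$, it is NP-hard to distinguish the following cases:*

1. *Some PMF with $f(0)\ge\theta$ satisfies (1) with $\delta=e^{-\epsilon}\theta$.*
2. *No PMF with $f(0)\ge\theta$ satisfies (1) with any $\delta<\theta$.*

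*Hence minimizing the error rate subject to (1) is NP-hard. So is approximating the least $\delta$ for a given error rate within any factor below $e^\epsilon$.*

*Proof.* See Appendix E. ∎

## 4 Numerical Results

We evaluate our formulas on the examples of [2]. Table 1 uses their Bounded Difference example, for which $Z\approx1.8410$. The flat regions that they found in the error curve disappear once a flag is allowed.

**Table 1.** Probability of a correct answer for $n=8$, $\bar\mu=3$, $\epsilon=1.5$.

| $\delta$ | 0 | 0.1212 | 0.1238 | 0.1522 |
|---|---|---|---|---|
| PDP without a flag, as reported in [2] | 0.5432 | 0.5432 | 0.5548 | 0.5575 |
| DP, or PDP with a flag (Theorems 2 and 3) | 0.5432 | 0.5986 | 0.5997 | 0.6127 |

Their vector example has $V=\mathbb Z_5^2$, $\mathcal M=\{0,1,2\}^2\setminus\{0\}$ and $\epsilon=3$. Here $Z=1+8e^{-3}+16e^{-6}$, so $p_0\approx0.6954$, in agreement with their computed value. Theorem 3 gives the whole curve $\rho^\star(3,\delta)\approx0.3046(1-\delta)$.

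Finally, take $\epsilon=1$ and $\delta=10^{-6}$ in Corollary 3. Then $K\approx1.00225$ for $d=10$ and $K\approx6.07$ for $d=20$, for any number of records and any output space. For a release of ten counts in $[999]$, uniform mixing guarantees only a constant of about $6\cdot10^{23}$.

## 5 Conclusions and Future Work

For every neighborhood relation, the optimum pure error rate determines the exact cost of removing $\delta$ from an arbitrary mechanism. This gives the optimum error rate for every $\delta$ and, for modulo addition, the optimum noise in closed form. Under PDP, one extra output bit separates this closed form from an NP-hard problem.

Our fallback comes from an LP that is very large when $V$ is a set of datasets, so it would be useful to know when it can be sampled efficiently. We also leave open the exact cost of purification when domination is replaced by total variation distance.

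## Appendix

### A Proof of Lemma 1

Write $\phi=\phi(w)$, $\phi'=\phi(w')$ and $\Delta=\phi-\phi'$. Choose nonzero $c,c'\in C$ with $\langle w,c\rangle=\langle w',c'\rangle=0$. Every term of $\sum\phi_{uv}\langle b_{uv},c\rangle=0$ is nonnegative, and likewise for $\phi'$ and $c'$. Hence
$$\phi_{uv}>0\ \Rightarrow\ c_u=a_{uv}c_v,\qquad \phi'_{uv}>0\ \Rightarrow\ c'_u=a_{uv}c'_v.\tag{2}$$

Define a directed multigraph $\Gamma$ on $V$. The pair $(u,v)$ contributes an arc from $u$ to $v$ if $\Delta_{uv}>0$, an arc from $v$ to $u$ if $\Delta_{uv}<0$, and no arc otherwise.

*Step 1: the ratio $r_u=c_u/c'_u$ does not increase along arcs.* If $\Delta_{uv}>0$, then $c_u=a_{uv}c_v$ by (2), while $c'_u\le a_{uv}c'_v$. So $r_u\ge r_v$. If $\Delta_{uv}<0$, then $c'_u=a_{uv}c'_v$ and $c_u\le a_{uv}c_v$. So $r_v\ge r_u$.

*Step 2: $\Gamma$ is acyclic.* Suppose that it has a directed cycle. By Step 1, $r$ is constant on the cycle. Together with (2), this gives $c_u=a_{uv}c_v$ for every pair $(u,v)$ that contributes an arc of the cycle. Set $\psi_{uv}=\operatorname{sign}(\Delta_{uv})/c_u$ for these pairs, and $\psi_{uv}=0$ for all others. For a pair on the cycle,
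$$\psi_{uv}b_{uv}=\operatorname{sign}(\Delta_{uv})\left(\frac{\mathbf 1_v}{c_v}-\frac{\mathbf 1_u}{c_u}\right).$$
These vectors telescope around the cycle, so $\sum\psi_{uv}b_{uv}=0$.

We have $\phi>0$ wherever $\psi>0$, and $\phi'>0$ wherever $\psi<0$. For small $t>0$, the vectors $\phi-t\psi$ and $\phi'+t\psi$ are therefore nonnegative representations of $w$ and $w'$. Minimality of the norms gives $\langle\phi,\psi\rangle\le0\le\langle\phi',\psi\rangle$, so $\langle\Delta,\psi\rangle\le0$. But $\langle\Delta,\psi\rangle$ is a nonempty sum of positive terms $|\Delta_{uv}|/c_u$. This is a contradiction.

*Step 3: no arc enters $x$.* In the identity $\sum\Delta_{uv}b_{uv}=w-w'$, each arc contributes a negative amount at its tail and a positive amount at its head. A vertex with an outgoing arc and no incoming arc thus has a negative coordinate in $w-w'$. By hypothesis, it must be $x$.

If an arc entered $x$, we could follow arcs backwards from $x$ until we reached a vertex with no incoming arc. That vertex has an outgoing arc, and it differs from $x$ by Step 2. This is impossible.

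The absence of arcs entering $x$ means that $\Delta_{xv}\ge0$ and $\Delta_{vx}\le0$ for all $v\ne x$. ∎

### B Proof of Theorem 1

We first work with numbers $a_{uv}>1$ as in Section 3.1. Assume that
$$\sum_y\big(M(y|u)-a_{uv}M(y|v)\big)_+\le\delta\qquad\text{for all }u\ne v.\tag{3}$$
Assume also that some mechanism $G$ with outputs in $V$ has its columns in $C$ and satisfies $G(x|x)\ge p>0$ for all $x$. Steps 1–4 show that $M\le(1-\delta+\delta/p)P$ for a mechanism $P$ with columns in $C$.

*Step 1: duality.* Consider the LP
$$\min\ \kappa\quad\text{subject to}\quad W_y\in C,\quad W_y\ge M_y\quad(y\in Y),\qquad\sum_yW_y=\kappa\mathbf 1.$$
It is feasible, with $W_y=\mathbf 1$, and its value $\kappa^\star$ is at least $1$. An optimal solution defines a mechanism $P$ with columns $W_y/\kappa^\star$, and $M\le\kappa^\star P$. It remains to bound $\kappa^\star$.

Dualize the last two groups of constraints. By LP duality there are $\lambda\in\mathbb R^V$ and vectors $s_y\ge0$ such that
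$$\langle\lambda,\mathbf 1\rangle=1,\qquad\lambda-s_y\in C^*,\qquad\kappa^\star=\sum_y\langle s_y,M_y\rangle.$$
The vector $\lambda$ may have negative coordinates. However, $\lambda\in C^*$, because $s_y\ge0$ and $C$ consists of nonnegative vectors.

*Step 2: two families of tight vectors.* For $y\in Y$ and $x\in V$, define
$$t_y=\min\{\langle\lambda-s_y,c\rangle:c\in C,\ \langle\mathbf 1,c\rangle=1\},\qquad w^y=\lambda-s_y-t_y\mathbf 1,$$
$$\pi_x=\min\{\langle\lambda,c\rangle:c\in C,\ c_x=1\},\qquad z^x=\lambda-\pi_x\mathbf 1_x.$$
Both minima are taken over nonempty compact sets and are nonnegative. Every nonzero element of $C$ can be scaled into either set. So $w^y$ and $z^x$ lie in $C^*$ and are tight.

We have $w^y\le\lambda$, and $z^x$ agrees with $\lambda$ outside coordinate $x$. Lemma 1 therefore applies to $z^x$ and $w^y$. Using it with $x=u$ and with $x=v$ gives
$$l_{uv}\le\phi_{uv}(w^y)\le h_{uv}\quad\text{for all }y,\qquad\text{where }l_{uv}=\phi_{uv}(z^v),\quad h_{uv}=\phi_{uv}(z^u).\tag{4}$$

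Coordinate $x$ of the identity $z^x=\sum\phi_{uv}(z^x)b_{uv}$ reads
$$\lambda_x-\pi_x=\sum_{u\ne x}a_{ux}l_{ux}-\sum_{v\ne x}h_{xv}.$$
Summing over $x$ yields
$$\sum_{u\ne v}(h_{uv}-a_{uv}l_{uv})=\sum_x\pi_x-1.\tag{5}$$

*Step 3: using the privacy of $M$.* Since $s_y\le\lambda-w^y$ and $\sum_yM_y=\mathbf 1$,
$$\kappa^\star\le1-\sum_y\langle w^y,M_y\rangle=1+\sum_{u\ne v}\sum_y\phi_{uv}(w^y)\big(M(y|u)-a_{uv}M(y|v)\big).$$
Fix $(u,v)$, and split $\phi_{uv}(w^y)$ into $l_{uv}$ and a remainder. By (4), the remainder lies in $[0,h_{uv}-l_{uv}]$. By (3), the sum over $y$ is then at most
$$l_{uv}(1-a_{uv})+\delta(h_{uv}-l_{uv})\le\delta(h_{uv}-a_{uv}l_{uv}).$$
The last inequality uses $l_{uv}(1-a_{uv})\le0$ and $\delta\le1$. With (5), we obtain
$$\kappa^\star\le1-\delta+\delta\sum_x\pi_x.$$

*Step 4: using the accuracy of $G$.* Since $z^x\in C^*$ and $G_x\in C$, we have $\pi_xG(x|x)\le\langle\lambda,G_x\rangle$. Therefore
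$$p\sum_x\pi_x\le\sum_x\langle\lambda,G_x\rangle=\langle\lambda,\mathbf 1\rangle=1,$$
and $\kappa^\star\le1-\delta+\delta/p$.

*Step 5: arbitrary $E$ and $\epsilon\ge0$.* Let $M$ be $(\epsilon,\delta)$-DP, and let $0<t<1$. Put
$$a_{uv}=\begin{cases}e^\epsilon+t,&(u,v)\in E,\\(|V|+|Y|)/t,&\text{otherwise,}\end{cases}$$
$$M^t(y|u)=(1-t)M(y|u)+\frac t{|Y|},\qquad G(x|u)=(1-t)P^\star(x|u)+\frac t{|V|}.$$
Then $M^t$ satisfies (3) and the columns of $G$ lie in $C$. For pairs in $E$, this follows from the privacy of $M$ and $P^\star$. For the other pairs, it holds because all entries lie between $t/(|V|+|Y|)$ and $1$.

Steps 1–4, with $p=(1-t)p_0$, give a mechanism $P^t$ such that
$$M^t\le\Big(1-\delta+\frac{\delta}{(1-t)p_0}\Big)P^t,\qquad P^t(y|u)\le(e^\epsilon+t)P^t(y|v)\quad\text{for }(u,v)\in E.$$
Any limit point $P$ of $P^t$ as $t\to0$ is $\epsilon$-DP and satisfies $M\le KP$. ∎

### C Proof of Corollary 2

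Let $\|z\|$ be the least number of elements of $\mathcal M$ that sum to $z$ in $\mathbb Z^d$, with the same convention as before when there is no such sum.

Suppose that $z=\mu^1+\dots+\mu^m$ and that $|z'_i|\le|z_i|$ for all $i$. Since $\sum_j|\mu^j_i|\ge|z'_i|$, we can write $z'=\nu^1+\dots+\nu^m$, where $|\nu^j_i|\le|\mu^j_i|$ and each $\nu^j_i$ is zero or has the sign of $z'_i$. By solidity, each $\nu^j$ lies in $\mathcal M\cup\{0\}$. This has two consequences:

1. $\|z'\|\le\|z\|$.
2. A shortest path between two points of $V$ can be chosen monotone in every coordinate, and hence inside $V$.

Let $o=(\lfloor n_i/2\rfloor)_i$. For $x\in V$ we have $|x_i-o_i|\le(n_i+1)/2$. So each coordinate of $x-o$ has the least absolute value in its residue class. By the first consequence, $\|x-o\|$ equals $\ell(x-o)$ computed in $\prod_i\mathbb Z_{n_i+1}$. By the second, every pure mechanism on $(V,E)$ satisfies
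$$P(x|o)\ge e^{-\epsilon\ell(x-o)}P(x|x).$$
Summing over $x$ gives $p_0\le1/Z$, and Theorem 2 gives $\rho^\star(\epsilon,\delta)\ge(1-\delta)(1-1/Z)$.

Every pair in $E$ is also a neighboring pair in the group. Modulo addition of $f^\star$ is therefore $(\epsilon,\delta)$-DP on $(V,E)$, and it attains this bound. ∎

### D Proof of Proposition 1

Let $F\subseteq V$ be finite with $|F|\ge2$, and let $\Pi$ be a finite measurable partition of $Y$ into nonempty cells. The optimum pure accuracy on $F$ is at least $p_0$, because outputs outside $F$ can be mapped into $F$.

Apply Theorem 1 to the mechanism that reports the cell of $\Pi$ containing the output of $M$. Then replace each cell by one of its points. This gives an $\epsilon$-DP mechanism $P^{F,\Pi}$ on $F$ with $M(S|u)\le KP^{F,\Pi}(S|u)$ for all $u\in F$ and all unions $S$ of cells.

Order the pairs $(F,\Pi)$ by inclusion and refinement. By Tychonoff's theorem, a subnet converges for every measurable $S$ and every $u$. The limits $\bar P(\cdot|u)$ are finitely additive probabilities. They satisfy $M\le K\bar P$ and all the pure privacy inequalities.

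By the Yosida–Hewitt theorem [18], a bounded nonnegative finitely additive set function splits uniquely into a nonnegative countably additive part and a nonnegative purely finitely additive part. Both parts respect sums and positive multiples, and hence inequalities. So both parts of $\bar P$ satisfy the privacy inequalities, and $M$ is at most $K$ times the countably additive part. Replace the other part by an atom of the same total mass at one fixed point of $Y$. The result is the required mechanism $P$.

Optimality follows as in Theorem 1, using pure mechanisms whose accuracy tends to $p_0$. ∎

### E Proof of Theorem 4

We use the following theorem [19, 20]. For every fixed $\gamma\in(0,1/2)$, it is NP-hard to distinguish graphs on $J$ vertices with independence number at least $J^{1-\gamma}$ from those with independence number at most $J^\gamma$. The device of treating small cliques as resources and then applying Ramsey's theorem is due to Chekuri and Khanna [21].

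Put $\alpha=e^{-\epsilon}$, $L=\lfloor e^\epsilon\rfloor$ and $\gamma=1/(L+2)$. Let $H$ be a graph on $\{1,\dots,J\}$ with $J$ sufficiently large, and put $k=\lceil J^{1-\gamma}\rceil$.

*Construction.* Number the nonempty cliques of $H$ with at most $L+1$ vertices as $1,\dots,m$. Let $T_j$ be the set of numbers of the cliques that contain $j$. Put
$$h=m+1,\qquad N=48hJ,\qquad x_j=8hj+1,$$
$$O=\bigcup_{j=1}^J\{x_j-2i:\ -h\le i\le h,\ i\notin T_j\}.$$
Let $\mathcal M$ consist of $\pm2,\pm4,\dots,\pm2h$ and of all odd residues outside $O\cup(-O)$. Let $D=\mathbb Z_N\setminus(\mathcal M\cup\{0\})$, and set
$$\theta=\big(1+\alpha|\mathcal M|+\alpha^2|D|-\alpha^2(1-\alpha)k\big)^{-1}.$$
Since $k\le J\le|D|$, we have $0<\theta<1$. The construction takes polynomial time.

For $z\in D$, let $R(z)=\{\mu\in\mathcal M:z-\mu\in\mathcal M\}$. The $2J$ points $\pm x_j$ are at cyclic distance at least $8h$ from one another. The set $D$ has three kinds of points.

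- **(i) The points $\pm x_j$.** An odd sum of two elements of $\mathcal M$ has exactly one even term. Hence $R(x_j)=\{2i,\ x_j-2i:i\in T_j\}$ and $R(-x_j)=-R(x_j)$.
- **(ii) The other odd points.** These have the form $z=\pm x_j+2t$ with $0<|t|\le h$. If $t>0$ then $z+2h\in\mathcal M$, and if $t<0$ then $z-2h\in\mathcal M$. So $R(z)$ contains $-2h$ or $2h$.
- **(iii) The even points.** At most $6hJ$ odd residues lie outside $\mathcal M$. So $|R(z)|\ge N/2-12hJ=N/4$.

Say that $\eta$ *violates* $\mu$ if $f(\eta)>e^\epsilon f(\eta+\mu)$.

*Case 1: $H$ has an independent set $A$ of size $k$.* Let $f(0)=\theta$, let $f=\alpha\theta$ on $\mathcal M$, let $f(x_j)=\alpha^3\theta$ for $j\in A$, and let $f=\alpha^2\theta$ on the rest of $D$. This is a PMF by the choice of $\theta$.

If $\eta$ violates $\mu$, then $\eta\in\mathcal M$ and $\eta+\mu=x_j$ for some $j\in A$, so $\mu\in R(x_j)$. The sets $T_j$ for $j\in A$ are pairwise disjoint, and by (i) so are the sets $R(x_j)$. Each $\mu$ is therefore violated by at most one point, of mass $\alpha\theta$. Thus (1) holds with $\delta=\alpha\theta$.

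*Case 2: $H$ has independence number at most $J^\gamma$.* Suppose that $f(0)\ge\theta$ and that (1) holds with some $\delta<\theta$. Then $0$ violates no $\mu$, so $f\ge\alpha\theta$ on $\mathcal M$. Let $B=\{z\in D:f(z)<\alpha^2\theta\}$. Summing $f$ gives
$$1\ge\theta\big(1+\alpha|\mathcal M|+\alpha^2(|D|-|B|)\big),$$
and hence
$$|B|\ge(1-\alpha)k.\tag{6}$$

If $z\in B$ and $\mu\in R(z)$, then $z-\mu$ violates $\mu$ and has mass at least $\alpha\theta$. Since $\delta<\theta$, each $\mu$ lies in $R(z)$ for at most $L$ points $z\in B$. It follows that $B$ has at most $2L$ points of kind (ii) and at most $4L$ points of kind (iii).

The set $\{j:x_j\in B\}$ contains no clique of size $L+1$. Otherwise, if that clique has number $i$, the element $2i$ would lie in $R(z)$ for $L+1$ points $z\in B$. By Ramsey's theorem, a graph with no such clique and with independence number at most $s$ has fewer than $\binom{s+L}{L}\le(s+1)^L$ vertices. The same argument applies to $\{j:-x_j\in B\}$. Therefore
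$$|B|\le6L+2(J^\gamma+1)^L=O\big(J^{L/(L+2)}\big).$$
Since $k\ge J^{(L+1)/(L+2)}$, this contradicts (6) for large $J$. ∎

## References

[1] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9, 2014.

[2] S. Kadam, A. Scaglione, N. Ravi, S. Peisert, B. Lunghino, A. Shumavon. Optimum noise mechanism for differentially private queries in discrete finite sets. arXiv:2111.11661.

[3] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.* 41, 2012.

[4] M. S. Alvim, M. E. Andrés, K. Chatzikokolakis, C. Palamidessi. On the relation between differential privacy and quantitative information flow. *ICALP*, 2011.

[5] E. ElSalamouny, K. Chatzikokolakis, C. Palamidessi. A differentially private mechanism of optimal utility for a region of priors. *POST*, 2013.

[6] F. Aldà, H. U. Simon. On the optimality of the exponential mechanism. *CSCML*, 2017.

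[7] N. Holohan, D. Leith, O. Mason. Differential privacy in metric spaces: numerical, categorical and functional data under the one roof. arXiv:1402.6124.

[8] B. Rassouli, M. Varasteh. Differentially private consistent release of counting queries. arXiv:2607.10952.

[9] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

[10] J. Blocki, E. Grigorescu, T. Mukherjee, S. Zhou. How to make your approximation algorithm private. arXiv:2210.03831.

[11] Y. Huang, C. L. Canonne. Lemmas of differential privacy. arXiv:2211.11189.

[12] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.

[13] T. Steinke, J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095.

[14] M. Gaboardi, K. Nissim, D. Purser. The complexity of verifying loop-free programs as differentially private. arXiv:1911.03272.

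[15] A. Machanavajjhala, D. Kifer, J. Abowd, J. Gehrke, L. Vilhuber. Privacy: theory meets practice on the map. *ICDE*, 2008.

[16] S. Meiser. Approximate and probabilistic differential privacy definitions. IACR ePrint 2018/277.

[17] F. Granot, A. F. Veinott Jr. Substitutes, complements and ripples in network flows. *Math. Oper. Res.* 10, 1985.

[18] K. Yosida, E. Hewitt. Finitely additive measures. *Trans. Amer. Math. Soc.* 72, 1952.

[19] J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Math.* 182, 1999.

[20] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.* 3, 2007.

[21] C. Chekuri, S. Khanna. On multidimensional packing problems. *SIAM J. Comput.* 33, 2004.
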